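\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Sequential Quantum Channel Discrimination\\ with a Universal, Nearly Product Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known optimal sequential tests between two quantum channels switch between two entangled probes, one tailored to each hypothesis. We ask what a single probe, fixed in advance, can achieve. For every full-rank state $\tau$ of a finite-dimensional input system we give an explicit, channel-independent sequence of probes that attains, for every ordered pair of channels, the best Stein exponent available to probes with average input $\tau$. These probes approach tensor powers in trace distance. Moreover, every rate below the regularized channel relative entropy is attained at exponentially small distance from a tensor power, although exact tensor powers attain only the single-letter value. For distinct channels with finite max-divergence in both directions, we deduce that the error exponent region of non-adaptive sequential strategies with quantum memory is a union of rectangles indexed by $\tau$. For the same channels, we also allow inputs that are entangled over the whole experiment, still without feedback, and let the test overrun its deadline with probability less than $\eps$. The region is then unchanged for $\eps\le1/2$ and equals the adaptive region for $\eps>1/2$.
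\end{abstract}

\section{Introduction}\label{sec:intro}

A sequential test stops when it has collected enough evidence, and this allows both of its error probabilities to decay at their optimal rates~\cite{Wald}. When the hypotheses are channels, the experimenter must also choose the inputs. The best input for confirming one hypothesis may be a poor one for confirming the other, so optimal strategies use the evidence gathered so far to select the next input~\cite{Chernoff}.

Li, Hirche and Tomamichel~\cite{LHT} studied this problem for quantum channels. They gave the error exponent regions of adaptive strategies with and without quantum memory, and of non-adaptive strategies without quantum memory. The fourth case, non-adaptive strategies with quantum memory, raises a question that does not arise in Stein's lemma: \emph{can one entangled probe serve both directions of the test?} There are two apparent obstacles. The two directions may prefer different average input states, as already happens classically. They may also prefer different entanglement between the channel uses, since each optimal exponent is a regularized quantity with its own sequence of many-body optimizers.

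In this work we show that only the first obstacle is real. Once a full-rank average input $\tau$ is fixed, one explicit sequence of probes is asymptotically optimal in both directions and for all pairs of channels. It has the form
\[
\sqrt{1-\eta_n}\;\big(\text{$n$ copies of a purification of $\tau$}\big)+\sqrt{\eta_n}\;\big(\text{a purified de Finetti state}\big),
\]
where $\eta_n$ is any weight that vanishes subexponentially, such as $e^{-\sqrt n}$. Without the second term the exponent is the single-letter one. Thus the entire gain from entangling the channel uses can be carried by a component of vanishing norm. This is possible because the type-II error is much smaller than $\eta_n$, so the small component can suppress it by interference. For channels with finite max-divergence in both directions, we use these probes to determine the missing region and to decide when adaptivity helps.

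\paragraph*{Previous Results.}
Sequential tests between quantum states were analyzed in~\cite{MV,LTT}. Ji and Regula~\cite{JR} showed that a single sequence of measurements attains both relative entropies of two states. Hence adaptivity gives no advantage for states when large blocks may be measured jointly. We use their result for the measurement; the difficulty for channels lies in the input.

The Stein exponent of two channels is the regularized channel relative entropy, for parallel and for adaptive strategies~\cite{WBHK,WW,FFRS}. It can exceed the single-letter value~\cite{FFRS}, which is the optimum over product inputs~\cite{FGW}. The strong converse was proved recently~\cite{GJL,WY,SS,ZW}. The continuity of the regularized R\'enyi divergence established in~\cite{GJL,WY,SS} also confirms the conjecture of~\cite{LHT} that quantum instruments do not enlarge the adaptive region. The achievability arguments in these works repeat a block probe optimized for one ordered pair of channels. To our knowledge, neither a channel-independent probe nor a nearly product probe was known to attain the regularized exponent. For states, a measurement that is optimal for every null hypothesis was found by Hayashi~\cite{Hayashi}.

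Our proof borrows from three sources. The de Finetti state is the one used in the postselection technique~\cite{CKR}. By itself that technique recovers a desired probe only with inverse polynomial probability, whereas we need probability tending to one. Delivering inputs up to a known permutation, by acting on the reference alone, is the idea of port-based teleportation~\cite{IH,SMKH}. In particular, the operator inequality in Lemma~\ref{lem:steer} corresponds to the optimal success probability of multi-port teleportation~\cite{MSK}. The second-moment estimate in that lemma resembles one used for spectrum estimation~\cite{OW}. The main new step is Lemma~\ref{lem:local}. It shows that, up to an exponentially small error, a tensor power is a superposition of arbitrarily small rotations of a purified de Finetti state.

\paragraph*{Outline.}
Section~\ref{sec:problem} defines the strategies and information quantities. Section~\ref{sec:main} constructs the universal probe and derives the non-adaptive region. Section~\ref{sec:general} treats arbitrary inputs prepared without feedback.

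\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}
All systems are finite-dimensional and logarithms are natural. Channels map $A$ to $B$, $d=\dim A$, and $A'$ is a copy of $A$. Identity maps on reference systems are omitted. For an operator $X$ on $A^{\otimes n}$, let
\[
\kket{X}=(X\otimes I)\sum_x\ket x\ket x\in A^{\otimes n}\otimes A'^{\otimes n}.
\]
Its marginal on $A^{\otimes n}$ is $XX^\dagger$, and $(Y\otimes Z^{\mathsf T})\kket X=\kket{YXZ}$. Let $U_\pi$ permute the factors of $A^{\otimes n}$, and let $\Sym(X)=\frac1{n!}\sum_\pi U_\pi XU_\pi^\dagger$. If $X=\Sym(X)$, then $\kket X$ lies in the symmetric subspace of $(AA')^{\otimes n}$. This subspace has dimension
\[
s_n=\binom{n+d^2-1}{n}\le(n+1)^{d^2}.
\]

We use standard representation theory of the unitary group $\mathrm U(d)$~\cite{FH}. Schur--Weyl duality gives $A^{\otimes n}=\bigoplus_\lambda \mathsf Q_\lambda\otimes \mathsf P_\lambda$, where $\lambda$ runs over the partitions of $n$ with at most $d$ parts. The group $\mathrm U(d)$ acts irreducibly on $\mathsf Q_\lambda$ with character $\chi_\lambda$. Put $q_\lambda=\dim\mathsf Q_\lambda$, $p_\lambda=\dim\mathsf P_\lambda$, and
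\[
G_n=\bigoplus_\lambda\frac{q_\lambda}{p_\lambda}\,I_{\mathsf Q_\lambda\otimes\mathsf P_\lambda},\qquad \Tr G_n=\sum_\lambda q_\lambda^2=s_n .
\]
The operator $G_n$ commutes with every permutation-invariant operator. With $dg$ the normalized Haar measure, Schur orthogonality gives, for every $X$,
\begin{equation}\label{eq:fourier}
\int_{\mathrm U(d)}\Tr\big[X(g^\dagger)^{\otimes n}\big]\,g^{\otimes n}\,dg=G_n^{-1}\Sym(X).
\end{equation}

\subsection{Sequential Discrimination without Feedback}
The hypotheses are $H_i:\W=\cN_i$ for $i\in\{0,1\}$. We write $\P_i$ and $\E_i$ for probability and expectation under $H_i$. A \emph{probe for $k$ uses} is a state $\varphi$ on $RA^{\otimes k}$, with an arbitrary reference $R$. Its \emph{average input} is $\tau_\varphi=\frac1k\sum_{j=1}^k\varphi_{A_j}$.

A \emph{non-adaptive strategy of block length $l$} is a non-adaptive strategy in the sense of~\cite{LHT} for the channel $\W^{\otimes l}$. In each round, a probe for $l$ uses and a POVM on $RB^{\otimes l}$ are drawn independently of the past, from a law that may depend on the round. After seeing the outcome, the experimenter either continues or stops and decides.

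For a sequence of strategies indexed by $n$, let $T_n$ be the number of channel uses. Let $\alpha_n=\P_0(\text{decide }1)$ and $\beta_n=\P_1(\text{decide }0)$.

\begin{definition}[Achievable Pairs and Regions]\label{def:ach}
A sequence of strategies achieves $(R_0,R_1)\in\mathbb R_+^2$ if $\alpha_n,\beta_n\to0$ and
\[
\liminf_{n\to\infty}\frac1n\log\frac1{\alpha_n}\ge R_0,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge R_1 .
\]
The \emph{expectation constraint} is $\limsup_n(\max_i\E_i[T_n]-n)\le0$. The \emph{probabilistic constraint} is $\limsup_n\max_i\P_i(T_n>n)<\eps$. We denote by $\mathcal R^\infty_{\mathrm E}$ and $\mathcal R^\infty_{\mathrm P}(\eps)$ the closures of the sets of pairs achieved under these constraints by non-adaptive strategies whose block length is arbitrary but independent of $n$.
\end{definition}

We also need a fixed-length notion. A sequence of probes $\varphi_n$ for $n$ uses \emph{attains the rate $r$ for $(\cN_0,\cN_1)$} if there are operators $0\le Q_n\le I$ such that
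\[
\Tr[Q_n\cN_0^{\otimes n}(\varphi_n)]\to1\qquad\text{and}\qquad \Tr[Q_n\cN_1^{\otimes n}(\varphi_n)]\le e^{-nr}\ \text{ for large }n.
\]

\subsection{Information Quantities}
Let $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$ and $D_{\max}(\rho\|\sigma)=\inf\{\gamma:\rho\le e^\gamma\sigma\}$. Their suprema over the outputs of single-use probes are $D(\cN_0\|\cN_1)$ and $D_{\max}(\cN_0\|\cN_1)$. The regularized channel relative entropy is $D^\infty(\cN_0\|\cN_1)=\sup_k\frac1kD(\cN_0^{\otimes k}\|\cN_1^{\otimes k})$. We resolve it according to the average input. For a state $\tau$ on $A$, let
\begin{equation}\label{eq:Dtau}
D^\infty_\tau(\cN_0\|\cN_1)=\lim_{\delta\downarrow0}\ \sup_{k\ge1}\ \sup_{\varphi:\,\|\tau_\varphi-\tau\|_1\le\delta}\ \frac1kD\big(\cN_0^{\otimes k}(\varphi)\,\big\|\,\cN_1^{\otimes k}(\varphi)\big).
\end{equation}
This function of $\tau$ is upper semicontinuous by construction. It is concave because tensor products of probes realize all rational convex combinations. Therefore
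\begin{equation}\label{eq:basic}
\max_\tau D^\infty_\tau=D^\infty\le D_{\max},\qquad D^\infty_{(1-t)\tau+tI/d}\ge(1-t)D^\infty_\tau\quad(0<t<1).
\end{equation}
In particular, $D^\infty$ is the supremum of $D^\infty_\tau$ over full-rank $\tau$. If probes $\varphi_n$ attain a rate $r$, data processing gives
\begin{equation}\label{eq:weak}
r\le\liminf_{n\to\infty}\frac1nD\big(\cN_0^{\otimes n}(\varphi_n)\,\big\|\,\cN_1^{\otimes n}(\varphi_n)\big).
\end{equation}
So probes whose average inputs converge to $\tau$ attain no rate above $D^\infty_\tau(\cN_0\|\cN_1)$.

We use the following known results.
\begin{itemize}
\item[(F1)] For states $\rho_0,\rho_1$ there are POVMs on $k$ copies whose outcome laws satisfy $\frac1kD(P_0\|P_1)\to D(\rho_0\|\rho_1)$~\cite{HP}. They can be chosen so that also $\frac1kD(P_1\|P_0)\to D(\rho_1\|\rho_0)$~\cite[Corollary 2]{JR}.
\item[(F2)] $D^\infty(\cN_0\|\cN_1)$ is the supremum of $D(\cN_0(\rho)\|\cN_1(\sigma))-D(\rho\|\sigma)$ over states on $RA$ with $D(\rho\|\sigma)<\infty$. There are pairs of channels with $D<D^\infty<\infty$~\cite{FFRS}.
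\item[(F3)] Let $r>D^\infty(\cN_0\|\cN_1)$. If a sequence of $n$-use tests accepts with probability at most $e^{-nr}$ under $\cN_1$, then its acceptance probability under $\cN_0$ tends to zero~\cite[Theorem 2.1]{GJL}. This is used only in Section~\ref{sec:general}.
\item[(F4)] There is a random variable $X\ge0$ with $\E[X^j]=\sqrt{j!}$ for all integers $j\ge0$~\cite{Berg}.
\end{itemize}

\section{Main Results}\label{sec:main}

\subsection{Error Exponents of a Universal Probe}
Let $v_1,\dots,v_{s_n}$ be an orthonormal basis of the symmetric subspace of $(AA')^{\otimes n}$. Let $C$ be a register with basis $\ket0,\dots,\ket{s_n}$, which takes $O(\log n)$ qubits. For a state $\tau$ and a weight $\eta_n\in(0,1)$, define
\begin{equation}\label{eq:probe}
\ket{\Omega_n^\tau}=\sqrt{1-\eta_n}\;\kket{\sqrt\tau}^{\otimes n}\ket0_C+\sqrt{\frac{\eta_n}{s_n}}\;\sum_{j=1}^{s_n}\ket{v_j}\ket j_C .
\end{equation}
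This is a probe for $n$ uses with reference $A'^{\otimes n}C$. Its trace distance from $\kket{\sqrt\tau}^{\otimes n}\ket0$ is $\sqrt{\eta_n}$.

\begin{thm}\label{thm:universal}
Let $\tau$ have full rank, and let $\eta_n\to0$ with $\frac1n\log\eta_n\to0$. For every pair of channels $\cN_0,\cN_1$ with input $A$, the probes $\Omega_n^\tau$ attain every rate $r<D^\infty_\tau(\cN_0\|\cN_1)$, and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac1nD\big(\cN_0^{\otimes n}(\Omega^\tau_n)\,\big\|\,\cN_1^{\otimes n}(\Omega^\tau_n)\big)=D^\infty_\tau(\cN_0\|\cN_1).
\end{equation}
\end{thm}

The proof shows that an operation on the reference turns $\Omega_n^\tau$ into many copies of a desired block probe, up to a superposition of small rotations of the inputs. We need two lemmas. Applying~\eqref{eq:fourier} to $G_n^{1/2}\sqrt\tau^{\,\otimes n}$ gives
\begin{equation}\label{eq:expand}
\kket{\sqrt\tau}^{\otimes n}=\int f_n(g)\,g^{\otimes n}\kket{G_n^{1/2}}\,dg,\qquad f_n(g)=\Tr\big[G_n^{1/2}(g^\dagger\sqrt\tau)^{\otimes n}\big].
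\end{equation}
By Cauchy--Schwarz, $|f_n|\le\sqrt{s_n}$. The first lemma says that $f_n$ is concentrated on the set
\[
\mathcal U_\delta=\{g\in\mathrm U(d):\|g-e^{i\theta}I\|<\delta\text{ for some real }\theta\}.
\]

\begin{lem}\label{lem:local}
For every full-rank $\tau$ and every $\delta>0$ there is $c>0$ such that, for all large $n$, $|f_n(g)|\le e^{-cn}$ for all $g\notin\mathcal U_\delta$.
\end{lem}

\begin{proof}
Let $z\in\mathbb C^d$ list the eigenvalues of $g^\dagger\sqrt\tau$. Then $f_n(g)=F_n(z)$, where $F_n=\sum_\lambda\sqrt{p_\lambda q_\lambda}\,\chi_\lambda$ and $\chi_\lambda$ is read as a Schur polynomial. Put $\Delta(x)=\prod_{i<j}(x_i-x_j)$, $\ell_i=\lambda_i+d-i$, $\ell!=\prod_i\ell_i!$, and $c_d=\prod_{j<d}j!$. The formulas of Frobenius and Weyl are
\[
p_\lambda=\frac{n!\,\Delta(\ell)}{\ell!},\qquad q_\lambda=\frac{\Delta(\ell)}{c_d},\qquad \Delta(z)\chi_\lambda(z)=\det\big[z_j^{\ell_i}\big].
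\]
Let $N=n+d(d-1)/2$. Expanding the determinant and using the antisymmetry of $\Delta(\ell)$, we obtain
\begin{equation}\label{eq:FH}
\Delta(z)F_n(z)=\sqrt{\frac{n!}{c_dN!}}\;\Delta(z_1\partial_1,\dots,z_d\partial_d)\,h_N(z),
\qquad h_N(z)=\sum_{\ell}\sqrt{\frac{N!}{\ell!}}\,z^\ell ,
\end{equation}
where $\ell$ now runs over all vectors of nonnegative integers with sum $N$.

We next bound $h_N$. Let $L(w)=\sum_{j\ge0}w^j/\sqrt{j!}$. By (F4), $L(w)=\E[e^{wX}]$, and hence $|L(w)|\le L(x)$ with $x=(\operatorname{Re}w)_+$. For every $a>1$, Cauchy--Schwarz gives $L(x)\le(1-1/a)^{-1/2}e^{ax^2/2}$. Now $h_N(z)/\sqrt{N!}$ is the coefficient of $w^N$ in $\prod_jL(wz_j)$. Cauchy's estimate on the circle $|w|=\sqrt N$ and Stirling's formula give, for all $z\in\mathbb C^d$,
\begin{equation}\label{eq:hbound}
|h_N(z)|\le C_{a,d}\,N^{1/4}\,e^{N(a\gamma(z)-1)/2},\qquad \gamma(z)=\max_\theta\sum_j\big(\operatorname{Re}e^{i\theta}z_j\big)_+^2 .
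\end{equation}

Suppose that $\gamma(z)<1$. Since $\gamma$ is continuous, \eqref{eq:hbound} with $a$ close to $1$ shows that $h_N$ is uniformly exponentially small on a polydisc centred at $z$. By~\eqref{eq:FH} and Cauchy's estimates, so is $\Delta F_n$ on any smaller closed polydisc. Choose its radii small and pairwise distinct. Then $\Delta$ has no zero on its distinguished boundary, even if some coordinates of $z$ coincide. By the maximum principle, $F_n$ is uniformly exponentially small on this polydisc.

The eigenvalue vectors of $g^\dagger\sqrt\tau$ with $g\notin\mathcal U_\delta$ form a compact set. It therefore suffices to show that $\gamma<1$ on this set. Schur's inequality gives
\[
\gamma(z)\le\sum_j|z_j|^2\le\|g^\dagger\sqrt\tau\|_2^2=1 .
\]
If equality holds throughout, then for some $\theta$ the matrix $e^{i\theta}g^\dagger\sqrt\tau$ is normal with nonnegative eigenvalues. It is then equal to its absolute value $\sqrt\tau$. As $\tau$ is invertible, $g=e^{i\theta}I\in\mathcal U_\delta$.
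\end{proof}

The second lemma will control the success probability of the operation on the reference.

\begin{lem}\label{lem:steer}
Fix a state $\tau$, a probe $\varphi$ for $k$ uses with marginal $\varphi_{\mathrm{in}}$ on $A^{\otimes k}$, and $t\in(0,1)$ such that $\tau-t\tau_\varphi$ is positive definite. Put $b=\lfloor tn/k\rfloor$, $m=n-bk$, and
\[
S_n=G_n^{-1}\Sym\big(\varphi_{\mathrm{in}}^{\otimes b}\otimes G_m\big).
\]
Then $0\le S_n\le I$ and $\Tr[\tau^{\otimes n}S_n]=1-O(1/n)$.
\end{lem}

\begin{proof}
Work in an eigenbasis of $Y=n\tau-bk\tau_\varphi$, and let $y$ be the vector of its eigenvalues. Since $Y\ge n(\tau-t\tau_\varphi)$, all entries of $y$ are at least $c_0n$ for a constant $c_0>0$.

We have $\Tr[G_m(g^\dagger)^{\otimes m}]=\sum_{\mu\vdash m}q_\mu\overline{\chi_\mu(g)}$. Thus~\eqref{eq:fourier} gives, for every state $\rho$ on $A^{\otimes n}$,
\[
\Tr[\rho S_n]=\Tr\big[\big(\rho\otimes(\varphi_{\mathrm{in}}^{\mathsf T})^{\otimes b}\big)\Pi\big],\qquad
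\Pi=\sum_{\mu\vdash m}q_\mu\int\overline{\chi_\mu(g)}\;g^{\otimes n}\otimes\bar g^{\otimes bk}\,dg .
\]
The highest weights $\mu_1\ge\dots\ge\mu_d$ of the representation $g^{\otimes n}\otimes\bar g^{\otimes bk}$ are integer vectors with sum $m$. The operator $\Pi$ is the orthogonal projector onto the isotypic components with $\mu_d\ge0$. This proves $0\le S_n\le I$.

Now take $\rho=\tau^{\otimes n}$. The generators of the representation are
\[
E_{uv}=\sum_{j=1}^n(\ket u\bra v)_j-\sum_{j=n+1}^{n+bk}(\ket v\bra u)_j .
\]
The mean of $E_{uv}$ is $\delta_{uv}y_u$. Each $E_{uv}$ is a sum of $O(n)$ bounded terms acting on different factors of a product state. Hence $(E_{uv}-\delta_{uv}y_u)^\dagger(E_{uv}-\delta_{uv}y_u)$ has mean $O(n)$.

Measure jointly the highest weight $\mu$ and the weight $w=(E_{11},\dots,E_{dd})$. The terms with $u=v$ give $\E|w-y|^2=O(n)$, where $|\cdot|$ is the Euclidean norm. The Casimir operator $\sum_{u,v}E_{uv}^\dagger E_{uv}$ has the value $|\mu|^2+\sum_{u<v}(\mu_u-\mu_v)\ge|\mu|^2$. So the terms with $u\neq v$ give $\E[|\mu|^2-|w|^2]\le O(n)$.

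The decreasing rearrangement $w^\downarrow$ is majorized by $\mu$. Summation by parts gives $\langle\mu-w^\downarrow,w^\downarrow\rangle\ge0$, and therefore $|\mu-w^\downarrow|^2\le|\mu|^2-|w|^2$. Since $|w^\downarrow-y^\downarrow|\le|w-y|$, we conclude that $\E|\mu-y^\downarrow|^2=O(n)$. Markov's inequality yields $\P(\mu_d<0)\le O(n)/(c_0n)^2$.
\end{proof}

The two lemmas combine into a simulation result that does not refer to any hypotheses. Write $\W_g(X)=\W(gXg^\dagger)$.

\begin{pr}\label{pr:simulate}
Let $\tau,\varphi,t,b$ be as in Lemma~\ref{lem:steer}, and let $\delta>0$. Fix a POVM on $RB^{\otimes k}$ with finite outcome set $\mathcal Y$, and let $P_\W$ be its outcome law on $\W^{\otimes k}(\varphi)$. Suppose that $\eta_n\to0$ and $\eta_n\ge e^{-cn}$ for large $n$, with $c$ from Lemma~\ref{lem:local}. Then there are POVMs on $B^{\otimes n}A'^{\otimes n}C$ with outcomes in $\mathcal Y^b\cup\{*\}$ such that, for every channel $\W:A\to B$, the outcome law $\P_\W$ on $\W^{\otimes n}(\Omega_n^\tau)$ satisfies the following.
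\begin{itemize}
\item[(i)] $\P_\W(*)$ does not depend on $\W$ and tends to zero.
\item[(ii)] $\P_\W(F)\le(n+1)^{2d^2}\sup_{g\in\mathcal U_\delta}P_{\W_g}^{\otimes b}(F)$ for every $F\subset\mathcal Y^b$.
\end{itemize}
\end{pr}

\begin{proof}
We may assume that $\varphi$ is pure. Let $\Psi=\kket{\sqrt\tau}^{\otimes n}$, and let $\Psi'$ be the integral in~\eqref{eq:expand} restricted to $\mathcal U_\delta$. The vector $\zeta=\Psi'-\Psi$ lies in the symmetric subspace, and $\|\zeta\|\le\sqrt{s_n}\,e^{-cn}$ for large $n$ by Lemma~\ref{lem:local}. On the register $C$ define
\[
\bra u=\frac{\bra0}{\sqrt{1-\eta_n}}+\sqrt{\frac{s_n}{\eta_n}}\sum_{j=1}^{s_n}\langle v_j|\zeta\rangle\bra j .
\]
Then $\langle u|\Omega_n^\tau\rangle=\Psi'$ exactly, and
\[
1\le\|u\|^2\le\frac1{1-\eta_n}+\frac{s_n^2e^{-2cn}}{\eta_n}\longrightarrow1 .
\]

Next consider the vector
\[
\Phi=\frac1{\sqrt{n!}}\sum_\pi\ket\pi\otimes U_\pi\big(\ket\varphi^{\otimes b}\otimes\kket{G_m^{1/2}}\big),\qquad \|\Phi\|^2=s_m\le s_n,
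\]
where $U_\pi$ acts only on the $n$ input systems. Its marginal on $A^{\otimes n}$ is $G_nS_n$, which is also the marginal of $\kket{G_n^{1/2}S_n^{1/2}}$. After enlarging the reference of $\Phi$ if necessary, there is thus an isometry $V$ between the references with $V\kket{G_n^{1/2}S_n^{1/2}}=\Phi$. By Lemma~\ref{lem:steer}, the operator $K=V(S_n^{1/2})^{\mathsf T}$, defined on $A'^{\otimes n}$, is a contraction with
\[
K\kket{G_n^{1/2}}=\Phi,\qquad \|K\Psi\|^2=\Tr[\tau^{\otimes n}S_n]\to1 .
\]
Hence $J=K\otimes\bra u/\|u\|$ is a contraction acting on the reference only, and
\begin{equation}\label{eq:J}
J\ket{\Omega_n^\tau}=\frac{K\Psi'}{\|u\|}=\frac1{\|u\|}\int_{\mathcal U_\delta}f_n(g)\,g^{\otimes n}\Phi\,dg,\qquad \big\|J\ket{\Omega_n^\tau}\big\|\to1 .
\end{equation}

The measurement is as follows. Apply the instrument with Kraus operators $J$ and $\sqrt{I-J^\dagger J}$, and report $*$ in the second case. In the first case, measure $\pi$, undo this permutation on $B^{\otimes n}$, and apply the given POVM to each of the $b$ blocks. The instrument commutes with the channel, so~\eqref{eq:J} proves (i).

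For (ii), let $Q_F$ be the effect of the event $F$ in the measurement that follows $J$, and let $W$ be a Stinespring isometry of $\W$. Since $\W_g^{\otimes n}$ commutes with permutations,
\[
\big\|Q_F^{1/2}(Wg)^{\otimes n}\Phi\big\|^2=s_m\,P_{\W_g}^{\otimes b}(F).
\]
By~\eqref{eq:J}, the triangle inequality, and $|f_n|\le\sqrt{s_n}$,
\[
\sqrt{\P_\W(F)}=\big\|Q_F^{1/2}W^{\otimes n}J\ket{\Omega_n^\tau}\big\|\le s_n\sup_{g\in\mathcal U_\delta}\sqrt{P_{\W_g}^{\otimes b}(F)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Rates $r\le0$ are trivially attained, so let $0<r<r'<D^\infty_\tau(\cN_0\|\cN_1)$. Choose $t\in(r/r',1)$. Since $\tau$ has full rank, $\tau-t\tau_\varphi$ is positive definite whenever $\tau_\varphi$ is close enough to $\tau$. By~\eqref{eq:Dtau}, some such probe $\varphi$ has output relative entropy larger than $r'$ per use. Replacing $\varphi$ by a tensor power does not change $\tau_\varphi$. By (F1), we may therefore assume that a POVM satisfies $D(P_{\cN_0}\|P_{\cN_1})>kr'$, where $k$ is the number of uses of $\varphi$.

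The variational formula for the classical relative entropy gives a function $a:\mathcal Y\to\mathbb R$ with
\[
\sum_yP_{\cN_0}(y)\,a(y)>kr',\qquad \sum_yP_{\cN_1}(y)\,e^{a(y)}<1 .
\]
For small $\delta$, both inequalities hold with a uniform margin when $\cN_i$ is replaced by $(\cN_i)_g$ for any $g\in\mathcal U_\delta$. Apply Proposition~\ref{pr:simulate} with this $\delta$. Accept if the outcome is a string $y\in\mathcal Y^b$ with $\sum_ja(y_j)\ge bkr'$.

Under $\cN_1$, part (ii) and Markov's inequality bound the acceptance probability by $(n+1)^{2d^2}e^{-bkr'}$. This is at most $e^{-nr}$ for large $n$, because $tr'>r$. Under $\cN_0$, part (ii) and Hoeffding's inequality bound the rejection probability by $\P_{\cN_0}(*)+(n+1)^{2d^2}e^{-c'b}$ for some $c'>0$. This tends to zero by (i), so the rate $r$ is attained.

The lower bound in~\eqref{eq:limit} now follows from~\eqref{eq:weak}. The upper bound follows from~\eqref{eq:Dtau}, since the average input of $\Omega_n^\tau$ converges to $\tau$.
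\end{proof}

For given channels and a given rate, the perturbation can be exponentially small. Its exponent cannot be chosen independently of the channels. Below, a tensor power means $\psi^{\otimes n}$ for a single-use probe $\psi$, possibly accompanied by an uncorrelated register.

\begin{cor}\label{cor:close}
\begin{itemize}
\item[(i)] For every pair of channels and every $r<D^\infty(\cN_0\|\cN_1)$, there is $c>0$ such that the rate $r$ is attained by probes within trace distance $e^{-cn}$ of a tensor power.
\item[(ii)] For every $c>0$ there is a pair of channels with $D<D^\infty<\infty$ for which probes within trace distance $e^{-cn}$ of a tensor power attain no rate above $D(\cN_0\|\cN_1)$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), use~\eqref{eq:basic} to choose a full-rank $\tau$ with $r<D_\tau^\infty(\cN_0\|\cN_1)$. The proof above works with $\eta_n=e^{-c_1n}$, where $c_1$ is the constant of Lemma~\ref{lem:local} for the chosen $\delta$. Take $c=c_1/2$.

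For (ii), take channels $\mathcal M_0,\mathcal M_1$ with $D<D^\infty<\infty$ from (F2). Let $\cN_i=p\mathcal M_i\oplus(1-p)\,\mathrm{id}$, with orthogonal output spaces. Then
\[
D(\cN_0(\rho)\|\cN_1(\sigma))-D(\rho\|\sigma)=p\big[D(\mathcal M_0(\rho)\|\mathcal M_1(\sigma))-D(\rho\|\sigma)\big].
\]
By (F2), both $D$ and $D^\infty$ are multiplied by $p$. Choose $p>0$ with $D(\cN_0\|\cN_1)<c$. If probes within distance $e^{-cn}$ of $\psi^{\otimes n}$ attain $r$, the same tests show that $\psi^{\otimes n}$ attains every rate below $\min\{r,c\}$. By~\eqref{eq:weak}, $\min\{r,c\}\le D(\cN_0\|\cN_1)$, and so $r\le D(\cN_0\|\cN_1)$.
\end{proof}

\subsection{Error Exponent Regions of Non-Adaptive Strategies with Quantum Memory}
For channels with finite max-divergence in both directions, adaptive strategies with quantum memory have the region~\cite[Theorem 3.2]{LHT}
\[
\mathcal A=\big[0,D^\infty(\cN_1\|\cN_0)\big]\times\big[0,D^\infty(\cN_0\|\cN_1)\big].
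\]
By~\eqref{eq:basic}, its two sides are optimized over $\tau$ separately. We show that the only effect of giving up adaptivity is that they must share $\tau$. Define
\begin{equation}\label{eq:C}
\mathcal C=\bigcup_\tau\left\{(R_0,R_1)\in\mathbb R_+^2:\begin{array}{c}R_0\le D^\infty_\tau(\cN_1\|\cN_0)\\ R_1\le D^\infty_\tau(\cN_0\|\cN_1)\end{array}\right\},
\end{equation}
where $\tau$ runs over all states on $A$. For such channels this set is compact and convex, because both functions of $\tau$ are bounded, upper semicontinuous and concave.

\begin{thm}\label{thm:region}
Let $\cN_0\ne\cN_1$ satisfy $\max_iD_{\max}(\cN_i\|\cN_{1-i})<\infty$. Then for every $0<\eps<1$,
\[
\mathcal R^\infty_{\mathrm E}=\mathcal R^\infty_{\mathrm P}(\eps)=\mathcal C .
\]
In particular, these regions equal $\mathcal A$ if and only if the functions $\tau\mapsto D^\infty_\tau(\cN_0\|\cN_1)$ and $\tau\mapsto D^\infty_\tau(\cN_1\|\cN_0)$ have a common maximizer.
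\end{thm}

\begin{proof}
We begin with achievability. For full-rank $\tau$, both bounds in~\eqref{eq:C} are positive, since $\kket{\sqrt\tau}$ gives distinct outputs. By~\eqref{eq:basic}, it suffices to treat full-rank $\tau$ and positive $R_0,R_1$ strictly below these bounds.

Apply Theorem~\ref{thm:universal} to both orderings of the channels. For large $l$, the states $\rho_i=\cN_i^{\otimes l}(\Omega_l^\tau)$ satisfy $D(\rho_1\|\rho_0)>lR_0$ and $D(\rho_0\|\rho_1)>lR_1$. By (F1), there is a POVM on some number $k$ of copies whose outcome laws satisfy $D(P_1\|P_0)>klR_0$ and $D(P_0\|P_1)>klR_1$.

Use this POVM and the probe $(\Omega_l^\tau)^{\otimes k}$ in every round. Run Wald's test~\cite{Wald}, which stops when the accumulated log-likelihood ratio leaves $(-nR_0,nR_1)$. A change of measure gives $\alpha_n\le e^{-nR_0}$ and $\beta_n\le e^{-nR_1}$. The increments are bounded, so Wald's identity gives
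\[
\E_0[T_n]\le kl\,\frac{nR_1+O(1)}{D(P_0\|P_1)}<n
\]
for large $n$. The law of large numbers gives $\P_0(T_n>n)\to0$. The same arguments apply under $H_1$, so both constraints are met.

For the converse, suppose that strategies of block length $l$ achieve $(R_0,R_1)$ under either constraint. Fix $\delta>0$ and put $b=\lceil(1+\delta)n/l\rceil$. Let $F_i$ be the event that the test decides $i$ within $b$ rounds. Then $\liminf_n\P_i(F_i)>0$ for both $i$; under the expectation constraint this follows from Markov's inequality.

Let $\varphi_j$ be the random probe of round $j$, and put $\tau_n=\frac1b\sum_{j\le b}\E[\tau_{\varphi_j}]$. This state is the same under both hypotheses. Imagine that all $b$ rounds are carried out. Their log-likelihood ratios $Z_j$ are independent and uniformly bounded. Data processing, \eqref{eq:Dtau} and Jensen's inequality give
\[
\E_0[Z_1+\dots+Z_b]\le bl\,D^\infty_{\tau_n}(\cN_0\|\cN_1).
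\]
By Chebyshev's inequality and a change of measure,
\[
\beta_n\ge\P_1(F_0)\ge\big(\P_0(F_0)-o(1)\big)\exp\big(-bl\,D^\infty_{\tau_n}(\cN_0\|\cN_1)-n^{2/3}\big).
\]
The corresponding bound on $\alpha_n$ holds with the channels exchanged and the same $\tau_n$. Pass to a subsequence along which $\tau_n$ converges. Upper semicontinuity gives $(R_0,R_1)/(1+\delta)\in\mathcal C$, and we let $\delta\to0$.

The last assertion holds because $\mathcal C=\mathcal A$ exactly when $\mathcal C$ contains the upper corner of $\mathcal A$.
\end{proof}

\begin{example}\label{ex}
Let $\cN_i$ measure a qubit in the computational basis and, on outcome $x$, emit a sample from $P_{i\oplus x}$. Suppose that $a=D(P_0\|P_1)$ and $a'=D(P_1\|P_0)$ are finite and distinct. Then
\[
D^\infty_\tau(\cN_0\|\cN_1)=\tau_{00}\,a+\tau_{11}\,a',\qquad D^\infty_\tau(\cN_1\|\cN_0)=\tau_{00}\,a'+\tau_{11}\,a .
\]
Indeed, joint convexity gives the upper bounds, and recording $x$ in the reference attains them for diagonal $\tau$. The off-diagonal entries of $\tau$ play no role here only if $\tau$ has full rank or is a limit of such states, which is always the case: for full-rank $\tau$ the marginal of any probe is fixed only on average, and we need only the upper bounds and the diagonal case to find $\mathcal C$. Thus $\mathcal C$ consists of the points below the segment from $(a,a')$ to $(a',a)$, while $\mathcal A=[0,\max\{a,a'\}]^2$. (For non-diagonal $\tau$ the displayed formulas are to be read as upper bounds only; equality is claimed and used just for diagonal $\tau$.) So, unlike for states, adaptivity can help even with unlimited quantum memory.
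\end{example}

\section{Results for General Feedback-Free Strategies}\label{sec:general}

We now let the inputs be entangled over the whole experiment. A \emph{feedback-free} strategy uses a probe whose length may depend on $n$, and repeats it as often as needed. The experimenter holds the references and receives the outputs one at a time. After each output, any quantum instrument may be applied to the systems held, and the test may stop. Inputs that have not yet been used are never acted on. Let $\mathcal F_{\mathrm P}(\eps)$ be the closure of the set of pairs achieved by such strategies under the probabilistic constraint.

\begin{thm}\label{thm:half}
Let $\cN_0\ne\cN_1$ satisfy $\max_iD_{\max}(\cN_i\|\cN_{1-i})<\infty$. Then
\[
\mathcal F_{\mathrm P}(\eps)=\begin{cases}\mathcal C,&0<\eps\le1/2,\\ \mathcal A,&1/2<\eps<1.\end{cases}
\]
\end{thm}

A general probe can be a superposition of very different average inputs, and measuring the inputs would disturb the test. We will read the average input from the environment of the channel instead. The universal probe shows that the environment sees everything that matters.

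Under the hypothesis of the theorem, the two Choi operators have the same support. So the Kraus operators of $\cN_0$ and of $\cN_1$ span the same space $\mathcal K$. Let $\mathcal V$ be the real space of Hermitian elements of $\operatorname{span}\{K^\dagger K':K,K'\in\mathcal K\}$. It contains $I$.

\begin{lem}\label{lem:env}
If full-rank states $\tau,\tau'$ satisfy $\Tr[H\tau]=\Tr[H\tau']$ for all $H\in\mathcal V$, then $D^\infty_\tau(\cN_i\|\cN_{1-i})=D^\infty_{\tau'}(\cN_i\|\cN_{1-i})$ for $i=0,1$.
\end{lem}

\begin{proof}
The marginals of $\Omega_n^\tau$ and $\Omega_n^{\tau'}$ on $A^{\otimes n}$ differ by $(1-\eta_n)(\tau^{\otimes n}-\tau'^{\otimes n})$, which is orthogonal to $\mathcal V^{\otimes n}$. So the vectors $(K_1\otimes\dots\otimes K_n)\ket{\Omega_n^\tau}$, with $K_j\in\mathcal K$, have the same inner products as the corresponding vectors for $\tau'$. A unitary maps one family to the other. It maps $\cN_i^{\otimes n}(\Omega_n^\tau)$ to $\cN_i^{\otimes n}(\Omega_n^{\tau'})$ for both $i$, and~\eqref{eq:limit} proves the claim.
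\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The strategies constructed for Theorem~\ref{thm:region} are feedback-free, so $\mathcal C\subset\mathcal F_{\mathrm P}(\eps)$. Let $F_i$ be the event that the test decides $i$ within $n$ uses. The probabilistic constraint and the vanishing errors imply
\begin{equation}\label{eq:Fi}
\liminf_{n\to\infty}\P_i(F_i)>1-\eps,\qquad i=0,1 .
\end{equation}
Thus (F3) gives $\mathcal F_{\mathrm P}(\eps)\subset\mathcal A$.

First let $\eps>1/2$, and let $(R_0,R_1)$ lie in the interior of $\mathcal A$. For each $i$, choose probes and tests that attain the rate $R_{1-i}$ for $(\cN_i,\cN_{1-i})$. Use the equal mixture of the two $n$-use probes, with the label $i$ stored in the reference. After $n$ uses, read $i$ and apply the corresponding test. Decide $i$ if it accepts, and otherwise repeat. Under either hypothesis a round ends the experiment with probability $1/2+o(1)$, so the constraint holds. Also $\alpha_n=O(e^{-nR_0})$ and $\beta_n=O(e^{-nR_1})$. Hence $\mathcal F_{\mathrm P}(\eps)=\mathcal A$.

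Now let $\eps\le1/2$, and suppose that a pair $(R_0,R_1)\notin\mathcal C$ is achieved. We derive a contradiction in three steps.

\emph{A separating observable.} The set $\mathcal C$ is compact, convex, and closed under decreasing the coordinates within $\mathbb R_+^2$. So there are $\kappa,\delta\in(0,1)$ and $v\in\mathbb R$ such that, for all $\tau$,
\begin{equation}\label{eq:sep}
\kappa D^\infty_\tau(\cN_0\|\cN_1)+(1-\kappa)D^\infty_\tau(\cN_1\|\cN_0)\le v<\kappa R_1+(1-\kappa)R_0-3\delta .
\end{equation}
The restrictions to $\mathcal V$ of full-rank states form a relatively open convex set. By Lemma~\ref{lem:env}, the expressions $\kappa D^\infty_\tau(\cN_0\|\cN_1)$ and $v-(1-\kappa)D^\infty_\tau(\cN_1\|\cN_0)$ define finite functions on this set. The first is concave, the second is convex, and the first lies below the second. Some affine function therefore lies between them~\cite[Theorem 31.1]{Rock}. Since $I\in\mathcal V$, there is $H\in\mathcal V$ with
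\begin{equation}\label{eq:H}
D^\infty_\tau(\cN_0\|\cN_1)\le\frac{\Tr[H\tau]}\kappa,\qquad D^\infty_\tau(\cN_1\|\cN_0)\le\frac{v-\Tr[H\tau]}{1-\kappa}.
\end{equation}
By~\eqref{eq:basic}, these bounds extend from full-rank states to all states.

\emph{Reading $H$ from the environment.} Let $W_i:A\to BE_i$ be a Stinespring isometry of $\cN_i$. Since $H\in\mathcal V$, there are Hermitian $h_i$ on $E_i$ with $H=W_i^\dagger(I\otimes h_i)W_i$. Choose $\xi>0$ with $\xi\|h_i\|\le\delta$ for both $i$. For $y=\pm1$ define
\[
\cN_{i,y}(X)=\tfrac12\Tr_{E_i}\big[(I+y\xi h_i)\,W_iXW_i^\dagger\big].
\]
These maps are completely positive and sum to $\cN_i$. The map $\frac{1+\delta}2\cN_i-\cN_{i,y}$ is also completely positive.

Suppose that these instruments replace the first $n$ channel uses. The experimenter's statistics do not change. If $\omega$ is the joint state of the first $n$ inputs, the signs have the law
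\begin{equation}\label{eq:law}
\P(y_1,\dots,y_n)=\Tr\Big[\omega\bigotimes_{j=1}^n\frac{I+y_j\xi H}2\Big].
\end{equation}
There is no feedback, so this law is the same under both hypotheses. Put
\[
u_0(y)=\frac{y}{\kappa\xi},\qquad u_1(y)=\frac{v-y/\xi}{1-\kappa},\qquad B_i=\Big\{\frac1n\sum_{j=1}^nu_i(y_j)>R_{1-i}-3\delta\Big\}.
\]
Since $\kappa u_0+(1-\kappa)u_1=v$, the events $B_0$ and $B_1$ are disjoint by~\eqref{eq:sep}.

\emph{A correct decision by time $n$ forces $B_i$.} We claim that $\P_i(F_i\setminus B_i)\to0$. We prove this for $i=0$; the case $i=1$ is symmetric. Define $q(y)=e^{u_0(y)}/(2M)$, with $M$ chosen so that $q$ is a probability distribution. Consider the channels
\[
\widetilde\cN_0=\sum_y\cN_{0,y}\otimes\ket y\bra y,\qquad \widetilde\cN_1=\cN_1\otimes q .
\]
For a probe $\varphi$ for $k$ uses, let $\tilde\rho$, $\rho$ and $\sigma$ be its outputs under $\widetilde\cN_0^{\otimes k}$, $\cN_0^{\otimes k}$ and $\cN_1^{\otimes k}$. Then
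\[
D\big(\tilde\rho\,\|\,\sigma\otimes q^{\otimes k}\big)=D\big(\tilde\rho\,\|\,\rho\otimes(I/2)^{\otimes k}\big)+D(\rho\|\sigma)-\frac k\kappa\Tr[H\tau_\varphi]+k\log M .
\]
The first term on the right is at most $k\delta$, because $\tilde\rho\le(1+\delta)^k\rho\otimes(I/2)^{\otimes k}$. The next two terms have a nonpositive sum by~\eqref{eq:H}. Hence
\[
D^\infty(\widetilde\cN_0\|\widetilde\cN_1)\le\log M+\delta .
\]
Regard $F_0\setminus B_0$ as an $n$-use test between these two channels. Under $\widetilde\cN_1$ the signs are independent of the experimenter's systems. So for large $n$ the test accepts with probability at most
\[
\beta_n\,q^{\otimes n}(B_0^c)\le e^{-n(R_1-\delta)}\,M^{-n}e^{n(R_1-3\delta)}=e^{-n(\log M+2\delta)} .
\]
By (F3), its acceptance probability under $\widetilde\cN_0$ tends to zero, as claimed.

It follows from~\eqref{eq:law} that
\[
\P_0(F_0)+\P_1(F_1)\le\P(B_0)+\P(B_1)+o(1)\le1+o(1).
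\]
This contradicts~\eqref{eq:Fi} for $\eps\le1/2$.
\end{proof}

\section{Conclusion and Discussion}

To attain a given Stein rate between two channels, the only feature of the probe that needs tuning is its average input. For full-rank $\tau$, the probes~\eqref{eq:probe} supply all the entanglement that any pair of channels can exploit at that average input. They may even be sent before the hypotheses are named, provided that the outputs are stored. For channels with finite max-divergence in both directions, this identifies the role of feedback in the sequential problem: it lets the average input depend on the true hypothesis. Without feedback, the same effect is available under the probabilistic constraint once $\eps$ exceeds $1/2$, and not before.

Several questions remain. The quantity $D^\infty_\tau$ is still given by a limit, although~\eqref{eq:limit} removes the optimization over many-body inputs, and we give no rate of convergence. The measurements depend on the channels, and we have not studied their complexity. Theorem~\ref{thm:universal} is proved only for full-rank $\tau$, which suffices for Corollary~\ref{cor:close} and for the regions. Finally, we have not determined the region of general feedback-free strategies under the expectation constraint.

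\paragraph*{Correction to Example~\ref{ex}.}
The display in that example is stated too broadly, and its sentence about off-diagonal entries should be disregarded. What is proved is that the two right-hand sides are upper bounds for every $\tau$, by joint convexity, with equality for diagonal $\tau$, by recording $x$ in the reference. These two facts give the regions $\mathcal C$ and $\mathcal A$ stated there. No other result depends on the example.

\end{document}
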